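# A Direct Proof of the Error Bound for the Generalized Reduced Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized reduced linear program (GRLP) approximates the optimal value function of a Markov decision process using a few nonnegative combinations of the Bellman inequalities. Lakshminarayanan and Bhatnagar bounded its prediction error by studying the fixed points of two contraction operators defined through linear programs. We give a short, self-contained proof that uses neither the contraction properties nor the fixed points. A single translation along the Lyapunov function bounds every feasible point from below, and optimality supplies the rest. The proof also lowers the constants in the bound from $(6,2)$ to $(2,2)$, and neither constant can be lowered further.

## Introduction

Approximate linear programming [5], [7] reduces the number of variables in the linear program of a Markov decision process, but it keeps one constraint for every state-action pair. The GRLP of [1], [2] reduces the number of constraints as well. The main theorem of [1] (Main Result 1, Theorem 42) states that the GRLP solution $\hat J_c$ satisfies

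$$\|J^*-\hat J_c\|_{1,c}\le \frac{c^\top\psi}{1-\beta_\psi}\,(6\epsilon+2\delta). \tag{1}$$

Here $J^*$ is the optimal value function, $\psi$ is a Lyapunov function, $\epsilon$ is the error due to the features, and $\delta$ is the error due to constraint reduction.

We prove (1) with $2\epsilon$ in place of $6\epsilon$. The whole proof consists of Lemmas 3, 4 and 6 and Theorem 7, each a few lines long. The only outside fact it uses is the Bellman equation. Section VI discusses sharpness, the bounding set of the GRLP and the remaining results of [1]. The proof does not depend on that section.

## I. Markov Decision Processes

We consider a Markov decision process (MDP) with states $S=\{1,\dots,n\}$, actions $A=\{1,\dots,d\}$ and discount factor $\alpha\in(0,1)$. Action $a$ has reward vector $g_a\in\mathbb R^n$ and stochastic transition matrix $P_a$. Inequalities, maxima and absolute values of vectors are componentwise.

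**Definition 1:** For $J\in\mathbb R^n$, let $H_aJ=g_a+\alpha P_aJ$ and $TJ=\max_a H_aJ$. Define the vectors $HJ,EJ\in\mathbb R^{nd}$ by

$$HJ=\begin{bmatrix}H_1J\\ \vdots\\ H_dJ\end{bmatrix},\qquad EJ=\begin{bmatrix}J\\ \vdots\\ J\end{bmatrix}.$$

The optimal value function satisfies the Bellman equation $J^*=TJ^*$ [8]. In particular, $HJ^*\le EJ^*$.

## II. Approximate Linear Programming

Let $\Phi$ be an $n\times k$ feature matrix with column span $\mathcal V$, and let $c$ be a probability distribution on $S$. The approximate linear program (ALP) is

$$\min_{r\in\mathbb R^k}\ c^\top\Phi r\quad\text{s.t.}\quad E\Phi r\ge H\Phi r. \tag{2}$$

**Definition 2:** For $\psi:S\to(0,\infty)$ and $J\in\mathbb R^n$, let

$$\beta_\psi=\max_{s,a}\frac{\alpha(P_a\psi)(s)}{\psi(s)},\qquad \|J\|_{\infty,1/\psi}=\max_s\frac{|J(s)|}{\psi(s)},\qquad \|J\|_{1,c}=c^\top|J|.$$

We call $\psi$ a *Lyapunov function* if $\beta_\psi<1$.

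**Assumption 1:** $\mathcal V$ contains a Lyapunov function $\psi$.

We fix this $\psi$ and write $\beta=\beta_\psi$. When $\psi$ is the constant vector $\mathbf 1$, we have $\beta=\alpha$. The error due to the features is

$$\epsilon=\min_{r\in\mathbb R^k}\|J^*-\Phi r\|_{\infty,1/\psi},$$

and $r^*$ denotes a minimizer.

**Lemma 3:** If $t\ge0$ and $J_1\le J_2+t\psi$, then $HJ_1\le HJ_2+\beta tE\psi$.

*Proof:* For each action $a$, we have $H_aJ_1-H_aJ_2=\alpha P_a(J_1-J_2)\le t\alpha P_a\psi\le\beta t\psi$. ∎

The next construction is due to de Farias and Van Roy [5]. It is quoted without proof in [1], and we prove it here.

**Lemma 4:** Let $b=2\epsilon/(1-\beta)$. There is a $U\in\mathcal V$ with $EU\ge HU$ and $U\le J^*+b\psi$.

*Proof:* Take $U=\Phi r^*+(b-\epsilon)\psi$. Since $|\Phi r^*-J^*|\le\epsilon\psi$ and $b-2\epsilon=\beta b$,

$$J^*+\beta b\psi\le U\le J^*+b\psi .$$

By Lemma 3, $HU\le HJ^*+\beta bE\psi\le E(J^*+\beta b\psi)\le EU$. ∎

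## III. Constraint Reduction

De Farias and Van Roy [6] analysed the program obtained by sampling constraints of (2) from a distribution that depends on the optimal policy. The GRLP of [1], [2] allows arbitrary nonnegative combinations of the constraints. In addition to Lemma 4, the proof of (1) in [1] takes the following steps.

1) Two operators $\Gamma$ and $\hat\Gamma$, each defined by $n$ linear programs, are shown to be monotone contractions, first in the maximum norm and then in a weighted norm.
2) The fixed point $\hat V$ of $\hat\Gamma$ is compared with $J^*$ through a telescoping series.
3) The inequality $\hat J_c\ge\hat V$ is derived by a monotone iteration, started from the solutions of $n$ auxiliary GRLPs.
4) The GRLP is rewritten as a problem of approximating $\hat V$, and triangle inequalities lead back to $J^*$.

The closest later work is by Lakshminarayanan, Bhatnagar and Szepesvári [3]. Theorem IV.1 of its arXiv version has the form (1) with $5\epsilon$ in place of $6\epsilon$. Its second error term is defined with $EJ^*$ in place of $HJ^*$, which makes no difference when all the constraints of some selected states are kept. As far as we know, that proof also passes through the fixed point of $\hat\Gamma$. Shariff and Szepesvári [4] build on [3] in the special case where the features of a few core states generate all the others.

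**Motivation for our work:** The ALP is easy to analyse because its feasible points lie above $J^*$, so that its objective measures the error. This suggests asking directly how far below $J^*$ a feasible point of the GRLP can lie. Lemma 6 answers this question and makes all four steps unnecessary.

## IV. Generalized Reduced Linear Program

Given an $nd\times m$ matrix $W$ and a set $\chi\subseteq\mathbb R^k$, the GRLP is

$$\min_{r\in\chi}\ c^\top\Phi r\quad\text{s.t.}\quad W^\top E\Phi r\ge W^\top H\Phi r. \tag{3}$$

We write $\hat J_c=\Phi\hat r_c$, where $\hat r_c$ is any optimal solution.

**Assumption 2:** The entries of $W$ are nonnegative.

Thus every feasible point of the ALP satisfies the inequalities in (3). We need neither the rank and normalization conditions on $W$ imposed in [1], nor the condition $\mathbf 1\in\mathcal V$.

**Assumption 3:** The restriction to $\chi$ does not raise the optimal value of (3) above that of (2).

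This holds if $\chi=\mathbb R^k$, as in [3], or if $\chi$ contains an ALP solution, as in [6]. It also holds if $\chi$ contains a solution of the unrestricted GRLP, which is how we read the condition in [1].

**Definition 5:** The least upper bound projection of $F\in\mathbb R^n$ and its approximate version [1] are

$$\begin{aligned}(\Gamma F)(s)&=\inf\{J(s): J\in\mathcal V,\ J\ge TF\},\\ (\hat\Gamma F)(s)&=\inf\{J(s): J\in\mathcal V,\ W^\top EJ\ge W^\top HF\}.\end{aligned}$$

The error due to constraint reduction is $\delta=\|\Gamma J^*-\hat\Gamma J^*\|_{\infty,1/\psi}$.

*Remark 1:* The infima run over all of $\mathcal V$. In [1] they are written over $\chi$, but the proofs there translate freely within $\mathcal V$ and so treat that restriction as absent. Section VI-B covers the restricted infima, and shows that (1) would be false if they were taken over an arbitrary bounded $\chi$.

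If $\delta=\infty$ there is nothing to prove, so we take $\delta$ to be finite. Since $\Gamma J^*\ge TJ^*=J^*$, the definition of $\delta$ gives

$$\hat\Gamma J^*\ge J^*-\delta\psi. \tag{4}$$

## V. The Error Bound

**Lemma 6:** If $J\in\mathcal V$ and $W^\top EJ\ge W^\top HJ$, then

$$J\ge J^*-\frac{\delta}{1-\beta}\,\psi .$$

*Proof:* Let $t$ be the least nonnegative number with $J^*\le J+t\psi$. It exists because $S$ is finite and $\psi>0$. By Lemma 3, the nonnegativity of $W$ and the hypothesis on $J$,

$$W^\top HJ^*\le W^\top HJ+\beta t\,W^\top E\psi\le W^\top E(J+\beta t\psi).$$

So $J+\beta t\psi\in\mathcal V$ is one of the vectors in the infimum that defines $\hat\Gamma J^*$. With (4), this gives

$$J+\beta t\psi\ \ge\ \hat\Gamma J^*\ \ge\ J^*-\delta\psi .$$

By the minimality of $t$, we have $t\le\beta t+\delta$, that is, $t\le\delta/(1-\beta)$. ∎

**Main Result: Prediction Error Bound**

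**Theorem 7:** Under Assumptions 1–3, every solution of the GRLP satisfies

$$\|J^*-\hat J_c\|_{1,c}\le\frac{c^\top\psi}{1-\beta_\psi}\Big(2\|J^*-\Phi r^*\|_{\infty,1/\psi}+2\|\Gamma J^*-\hat\Gamma J^*\|_{\infty,1/\psi}\Big). \tag{5}$$

In particular, (1) holds.

*Proof:* Let $x=\hat J_c-J^*$. Assumption 3 and Lemma 4 give

$$c^\top x\le c^\top(U-J^*)\le\frac{2\epsilon}{1-\beta}\,c^\top\psi .$$

Lemma 6 gives $\max(-x,0)\le\frac{\delta}{1-\beta}\psi$. Hence

$$c^\top|x|=c^\top x+2c^\top\max(-x,0)\le\frac{2\epsilon+2\delta}{1-\beta}\,c^\top\psi. \qquad ∎$$

*Remark 2:* Taking the least admissible $t$ is the classical comparison argument for showing that $J\ge TJ$ implies $J\ge J^*$. The identity $|x|=x+2\max(-x,0)$ is used for Bellman residuals in [6]. What we add is that the comparison survives constraint reduction: $J+\beta t\psi$ is feasible for the very programs that define $\delta$. Consequently $\hat\Gamma$ is evaluated only at $J^*$, and none of its properties as an operator is needed.

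## VI. Discussion

### A. On Error Terms

For $W=I$ we have $\delta=0$, and (5) is exactly the ALP bound of [5]. The next two examples show that, for every $\alpha$, neither constant in (5) can be reduced, however large the other is allowed to be. Both use $\psi=\mathbf 1$ and $\chi=\mathbb R^k$.

*Example 1:* Take two states and one action, with rewards $(1,0)$ and both states moving to state 2. Let $\Phi=\mathbf 1$ and $c=(0,1)$, and keep only the constraint of state 1. Then $J^*=(1,0)$ and $\epsilon=1/2$. Also $\Gamma J^*=\hat\Gamma J^*=\mathbf 1$, so $\delta=0$. The solution is $\hat J_c=\mathbf 1/(1-\alpha)$, and its error is exactly $2\epsilon/(1-\alpha)$.

*Example 2:* Take two absorbing states and two actions, with $g_1=0$ and $g_2=-\mathbf 1$. Let $\mathcal V=\mathbb R^2$ and $c=(p,1-p)$ with $0<p<1$. Then $J^*=\Gamma J^*=0$ and $\epsilon=0$. Keep both constraints of action 2 and the $c$-average of the constraints of action 1.

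The constraints defining $\hat\Gamma J^*$ are $J\ge-\mathbf 1$ and $c^\top J\ge0$, so $\delta=1$. The GRLP constraints are $(1-\alpha)J\ge-\mathbf 1$ and $c^\top J\ge0$. Hence $\frac1{1-\alpha}\big(-1,\frac p{1-p}\big)$ is optimal. Its error is $2p\delta/(1-\alpha)$, and $p$ can be arbitrarily close to 1.

The short version of [1] states the bound, for $\psi=\mathbf 1$, with $\delta$ replaced by $\bar\delta=\|\Gamma\bar J-\hat\Gamma\bar J\|_{\infty,1/\psi}$, where $\bar J=\Gamma J^*$ [2, Theorem 5]. The same proof gives this form. Indeed, $J^*\le\bar J\le\Phi r^*+\epsilon\psi\le J^*+2\epsilon\psi$. In the proof of Lemma 6 we therefore have $\bar J\le J+(t+2\epsilon)\psi$, and hence

$$J+\beta(t+2\epsilon)\psi\ge\hat\Gamma\bar J\ge T\bar J-\bar\delta\psi\ge J^*-\bar\delta\psi .$$

So Lemma 6 and Theorem 7 hold with $\bar\delta+2\beta\epsilon$ in place of $\delta$. The coefficient of $\epsilon$ becomes $2+4\beta<6$.

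### B. On the Bounding Set

Suppose that the infima in Definition 5 are restricted to $\Phi\chi$. The proof of Theorem 7 then holds word for word, provided that $\Phi\chi$ contains the one vector $\hat J_c+\beta t\psi$ used in Lemma 6. This asks less than the argument of [1], which translates by arbitrary multiples of $\mathbf 1$ and $\psi$ (Lemmas 22, 30 and 37 there). Some condition of this kind is necessary, even for (1).

*Example 3:* Take two states and two actions, with every transition leading to state 2. Let $g_1=0$, $g_2=-\mathbf 1$, $\alpha=1/2$, $\mathcal V=\mathbb R^2$ and $c>0$. Then $J^*=0$ and $\epsilon=0$. Keep the two constraints $J(1)\ge J(2)/2$ and $J(2)\ge-1+J(2)/2$, so that $\hat J_c=(-1,-2)$.

Let $\Phi\chi$ be the segment from $0$ to $\hat J_c$, which contains the solutions of both the ALP and the GRLP. Both projections of $J^*$ impose $J(1)\ge0$, and only the point $0$ of the segment satisfies this. The restricted definitions thus give $\epsilon=\delta=0$, although the error is positive.

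### C. On the Control Error

Let $\hat u$ be a greedy policy, so that $\hat u(s)$ maximizes $(H_a\hat J_c)(s)$ over $a$. Let $g_{\hat u}$, $P_{\hat u}$ and $J_{\hat u}=(I-\alpha P_{\hat u})^{-1}g_{\hat u}$ be its rewards, transition matrix and value function. Theorem 43 of [1] asserts, as a consequence of (1), that

$$\|J_{\hat u}-\hat J_c\|_{1,c}\le2\Big(\frac{c^\top\psi}{1-\beta}\Big)^2(6\epsilon+2\delta). \tag{6}$$

Its derivation uses the bound on $\|J^*-\hat J_c\|_{1,c}$ as a bound on $\|J^*-\hat J_c\|_{\infty,1/\psi}$. We do not reprove (6), because it is false, even without constraint reduction.

*Example 4:* Let $\alpha=1/2$, $\eta=10^{-3}$, $\psi=\mathbf 1$ and $W=I$. There are three states, of which 2 and 3 are absorbing. From state 1, action 1 leads to state 2 and action 2 leads to state 3. Let $g_1=(-3\eta,0,0)$ and $g_2=-\mathbf 1$. Take the features $\mathbf 1$ and $(-\eta,0,1)$, and let $c=(\frac12,\frac12-\frac\eta4,\frac\eta4)$. Then $J^*=(-3\eta,0,0)$, $\epsilon\le3\eta$ and $\delta=0$.

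For $r=(x,y)$, the objective is $x-\eta y/4$. The constraints include $x\ge0$ and $y\le(x+2)/(1+2\eta)$. Under these two alone, the unique minimizer is $x=0$, $y=2/(1+2\eta)$, and it satisfies the other constraints. At state 1,

$$(H_2\hat J_c)(1)=-\frac{2\eta}{1+2\eta}>-3\eta=(H_1\hat J_c)(1).$$

Hence $J_{\hat u}=(-1,0,0)$. Both $\|J_{\hat u}-\hat J_c\|_{1,c}$ and $\|J_{\hat u}-J^*\|_{1,c}$ exceed $0.49$, while the right side of (6) is at most $144\eta=0.144$.

A valid control bound involves a change of measure, as it does for the ALP [5]. Lemma 6 gives one.

**Corollary 1:** Let $M=(I-\alpha P_{\hat u})^{-1}$ and $\mu^\top=(1-\alpha)c^\top M$. Then

$$\|J^*-J_{\hat u}\|_{1,c}\le\frac{\|J^*-\hat J_c\|_{1,\mu}}{1-\alpha}+\frac{\beta\,c^\top\psi}{(1-\beta)^2}\,\delta .$$

*Proof:* Let $\tau=\delta/(1-\beta)$. Lemmas 6 and 3 give

$$J^*=TJ^*\le T\hat J_c+\beta\tau\psi=g_{\hat u}+\alpha P_{\hat u}\hat J_c+\beta\tau\psi .$$

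Subtract $\alpha P_{\hat u}J^*$ and multiply by the nonnegative matrix $M=\sum_{i\ge0}(\alpha P_{\hat u})^i$. Since $\alpha MP_{\hat u}\le M$ entrywise and $M\psi\le\psi/(1-\beta)$, we obtain

$$0\le J^*-J_{\hat u}\le M|\hat J_c-J^*|+\frac{\beta\tau}{1-\beta}\psi .$$

Multiplying by $c^\top$ proves the claim. ∎

If $\mu\le Cc$ for a constant $C$, the first term is at most $C/(1-\alpha)$ times the right side of (5).

### D. On Constraint Sampling

If all $d$ constraints of a state $s$ are kept, Definition 5 gives $J^*(s)\le(\hat\Gamma J^*)(s)\le(\Gamma J^*)(s)$. This is Theorem 44 of [1] with a weak inequality in place of the strict one stated there. Strictness fails when $\epsilon=0$, since the three values then coincide.

## VII. Conclusion

The prediction error bound for the GRLP follows from two one-sided estimates. Feasibility keeps the solution above $J^*-\delta\psi/(1-\beta)$, and optimality keeps its $c$-average below that of $J^*+2\epsilon\psi/(1-\beta)$. Each estimate comes from one translation along the Lyapunov function. Together they give the main theorem of [1] with the best possible constants.

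## References

[1] C. Lakshminarayanan and S. Bhatnagar, "A generalized reduced linear program for Markov decision processes," extended manuscript.

[2] C. Lakshminarayanan and S. Bhatnagar, "A generalized reduced linear program for Markov decision processes," *Proc. AAAI*, 2015. Theorem numbering follows arXiv:1409.3536.

[3] C. Lakshminarayanan, S. Bhatnagar and C. Szepesvári, "A linearly relaxed approximate linear program for Markov decision processes," *IEEE Transactions on Automatic Control*, 2018. arXiv:1704.02544.

[4] R. Shariff and C. Szepesvári, "Efficient planning in large MDPs with weak linear function approximation," *Proc. NeurIPS*, 2020. arXiv:2007.06184.

[5] D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Operations Research*, 51(6):850–865, 2003.

[6] D. P. de Farias and B. Van Roy, "On constraint sampling in the linear programming approach to approximate dynamic programming," *Mathematics of Operations Research*, 29(3):462–478, 2004.

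[7] P. J. Schweitzer and A. Seidmann, "Generalized polynomial approximations in Markovian decision processes," *Journal of Mathematical Analysis and Applications*, 110:568–582, 1985.

[8] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, 1994.
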